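# THE OPTIMAL COST OF THE NEAREST SOLUTION OF THE PROXIMAL SPLIT FEASIBILITY PROBLEM UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

*We determine the worst-case number of operator evaluations needed, in infinite-dimensional Hilbert space, to approximate within $\varepsilon$ the solution of a consistent proximal split feasibility problem nearest to a given point. Suppose that this point lies within $D$ of the solution set, that the linear operator has norm at most $\sigma$, where $\sigma\ge1$, and that an error bound holds with a modulus $\omega$ such that $\omega(t)/t$ is nondecreasing and at most $1/8$. For small $\varepsilon/D$ the answer is $\sigma\varepsilon/\omega(\varepsilon^2/D)$, up to an absolute constant factor in $\varepsilon$. If the proximity operators are replaced by firmly nonexpansive mappings, the answer is the square of this number. The lower bounds hold for all randomized algorithms. The upper bounds are attained by algorithms which use none of $\sigma,\omega,D,\varepsilon$ and which converge strongly even without an error bound.*

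**Keywords:** proximal split feasibility problem, nearest solution, error bound, Halpern iteration, oracle complexity.

**MSC2010:** 47H09, 47J25, 90C25, 90C60.

## 1. Introduction

Fix real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a bounded linear operator $\mathcal A\colon\mathcal H_1\to\mathcal H_2$ and a number $\lambda>0$. Consider proper lower semicontinuous convex functions $\varphi$ on $\mathcal H_1$ and $\psi$ on $\mathcal H_2$. We write
$$\psi_\lambda(x)=\min_{y\in\mathcal H_2}\Big\{\psi(y)+\frac1{2\lambda}\|y-x\|^2\Big\}$$
for the Moreau envelope and $\operatorname{prox}_{\lambda\psi}(x)$ for the minimizer, and likewise for $\varphi$. The proximal split feasibility problem of Moudafi and Thakur [16] is
$$\min_{x\in\mathcal H_1}\{\varphi(x)+\psi_\lambda(\mathcal Ax)\}.\tag{1}$$
Put $U=\operatorname{prox}_{\lambda\varphi}$ and $V=\operatorname{prox}_{\lambda\psi}$. Throughout, the problem is assumed *consistent*, in the sense that
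$$\Gamma=\{x\in\mathcal H_1:\ Ux=x,\ V\mathcal Ax=\mathcal Ax\}\neq\emptyset.\tag{2}$$
Then $\Gamma$ is the solution set of (1). For indicator functions, $U$ and $V$ are metric projections, and (2) is the split feasibility problem [7]. If $U$ and $V$ are arbitrary firmly nonexpansive mappings, (2) is a split common fixed point problem [8]. In all these cases we set
$$\theta(x)=(I-U)x+\mathcal A^*(I-V)\mathcal Ax,\qquad r(x)=\big(\|(I-U)x\|^2+\|(I-V)\mathcal Ax\|^2\big)^{1/2}.$$

Step sizes which avoid $\|\mathcal A\|$ were developed in [14, 16]. Combining them with the anchor of Halpern [11], Shehu and Iyiola [20] and Yao, Postolache, Qin and Yao [22] obtained strong convergence to
$$z=\operatorname{proj}_\Gamma(u),$$
the solution nearest to a prescribed point $u$. The method of [22], started at $u$, reads as follows.

**Algorithm 1.1**

1. Choose $\alpha_n,\beta_n\in(0,1)$ and $\rho_n\in(0,4)$, and put $x_1=u$.
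2. Put $w_n=x_n-\rho_n\dfrac{r(x_n)^2}{2\|\theta(x_n)\|^2}\,\theta(x_n)$, or $w_n=x_n$ if $\theta(x_n)=0$.
3. Put $x_{n+1}=(1-\beta_n)(\alpha_nu+(1-\alpha_n)x_n)+\beta_nw_n$.

**Remark 1.1.** In [22] the iteration stops when $\theta(x_n)=0$. We let it continue, because such an $x_n$ belongs to $\Gamma$ but need not equal $z$.

The theorem of [22] gives no rate. The usual hypothesis for obtaining one is an error bound
$$r(x)\ge\omega(\operatorname{dist}(x,\Gamma)).\tag{3}$$
For linear $\omega$, projection methods reach *some* solution at a linear rate [4]. The known rates for the *nearest* solution are much slower. For intersections of convex sets with $\omega(t)$ proportional to $t^p$, Barros, Guigues, Behling and Santos [3] obtain the order $n^{-1/(4p-2)}$ for Halpern-type iterations. For projections, accelerated dual methods give the order $1/n$ when a dual solution exists [6, 9]. Accelerated methods with a small or vanishing penalty are studied in [1] and, under Hölder growth, in [10, 15].

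In the other direction, Woodworth and Srebro [21] prove lower bounds for minimizing sums of functions with proximity operators, and Park and Ryu [19] prove lower bounds for fixed point residuals. We know of no matching upper and lower bounds for the nearest solution under (3).

The purpose of this paper is to supply them, for every $\omega$ such that $\omega(t)/t$ is nondecreasing and at most $1/8$ (Theorem 3.4). For example, let $\omega(t)=t/\kappa$ with $\kappa\ge8$, $\|\mathcal A\|\le1$ and $\|u-z\|\le D$. In infinite dimension, the best worst-case error after a large number $n$ of evaluations has the following order.

| $U$ and $V$ | Optimal error | Attained by |
|---|---|---|
| proximity operators, or projections | $\kappa D/n$ | Algorithm 3.1 below |
| firmly nonexpansive mappings | $\kappa D/\sqrt n$ | Algorithm 1.1, with suitable parameters |

Thus no algorithm finds the nearest solution at a uniform linear rate. Algorithm 1.1 has the best order that firm nonexpansiveness permits, whereas proximity operators permit a quadratic improvement. We also deduce that Halpern's classical iteration has the optimal order for the nearest fixed point of a nonexpansive mapping with a linear error bound.

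Algorithm 3.1 inserts an anchor into Nesterov's method [18], in the three-sequence form of [2]. The idea of accelerating a vanishing penalty is known [1, 15]. What we prove about it is that one choice of coefficients is optimal for all these moduli at once, with no logarithmic loss and no knowledge of $\|\mathcal A\|$. The lower bounds reveal coordinates one at a time, as in [17], and the example for projections splits a chain into odd and even links, as in [21]. The new ingredients are a firmly nonexpansive mapping built from running maxima, and side constraints which enforce (3) without revealing further coordinates.

## 2. Preliminaries

The standard facts in this section can be found in [5]. A mapping $T$ on a Hilbert space is *firmly nonexpansive* if
$$\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle\quad\text{for all }x,y.$$
This holds if and only if $I-T$ is firmly nonexpansive, and if and only if $2T-I$ is nonexpansive. Proximity operators have this property. For nonexpansive $T$, the demiclosedness principle says that $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

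Let $U,V$ be firmly nonexpansive and put $\Lambda=1+\|\mathcal A\|^2$. The set $\Gamma$ is closed and convex. Firm nonexpansiveness of $I-U$ and $I-V$, and the Cauchy–Schwarz inequality, give
$$\langle\theta(x),x-y\rangle\ge r(x)^2\quad(y\in\Gamma),\qquad\|\theta(x)\|^2\le\Lambda r(x)^2.\tag{4}$$

When $U,V$ are the proximity operators above, define
$$f(x)=\lambda(\varphi_\lambda(x)-\min\varphi)+\lambda(\psi_\lambda(\mathcal Ax)-\min\psi).$$
This function is convex, vanishes on $\Gamma$ and has gradient $\theta$. The definition of the envelopes and the descent lemma, applied to each of them, give
$$f(x)\ge\tfrac12r(x)^2,\qquad f(x+h)\le f(x)+\langle\theta(x),h\rangle+\tfrac12\big(\|h\|^2+\|\mathcal Ah\|^2\big).\tag{5}$$

A *modulus* is a function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is nondecreasing on $(0,\infty)$ with values in $(0,1/8]$. Given a modulus and $D>0$, put
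$$\Phi(\varepsilon)=\frac{\varepsilon}{\omega(\varepsilon^2/D)}.$$
Then $\varepsilon\Phi(\varepsilon)$ is nonincreasing and is at least $8D$.

A *call* submits a pair $(x,w)\in\mathcal H_1\times\mathcal H_2$ and returns $(Ux,Vw)$. An *$n$-call algorithm* is given $u$ and $\mathcal A$, makes $n$ successive calls, and outputs a point $\hat x$. For fixed $u$ and $\mathcal A$, each query and the output may be any measurable function of a random seed and the previous answers. We impose no bound on the queries and no linear span condition.

From now on, $D>0$ is a number with $\|u-z\|\le D$, and
$$\chi(x)=\langle u-z,x-z\rangle.$$
The affine function $\chi$ is nonpositive on $\Gamma$. Our upper bounds use the following inequality, which is akin to the variational source conditions of regularization theory [12]:
$$\chi(x)\le D\big(d+\kappa r(x)\big)\quad\text{whenever }\|x-z\|\le D.\tag{6}$$

**Lemma 2.1.** *Let $U,V$ be firmly nonexpansive and let $d>0$.*

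(i) *Inequality (6) holds for some $\kappa\ge0$.*

(ii) *If (3) holds for $\|x-z\|\le D$ with a modulus $\omega$, then (6) holds with $\kappa=d/\omega(d)$.*

*Proof.* (i) Otherwise there are points $x_k$ with $\|x_k-z\|\le D$ and $D^2\ge\chi(x_k)>D(d+kr(x_k))$. Then $r(x_k)\to0$. By demiclosedness, a weak cluster point $\bar x$ lies in $\Gamma$. But $\chi(\bar x)\ge Dd>0$, which is impossible.

(ii) Put $\varrho=\operatorname{dist}(x,\Gamma)$. Since $\chi(\operatorname{proj}_\Gamma x)\le0$, we have $\chi(x)\le D\varrho$. Either $\varrho\le d$, or $\varrho\le\kappa\omega(\varrho)\le\kappa r(x)$. □

**Lemma 2.2.** *For $g\in\mathbb R^N$ define $m_0=0$, $m_i=\max\{m_{i-1},g_i\}$ and $p_i=m_i-m_{i-1}$. Define $m_i',p_i'$ in the same way from $g'\in\mathbb R^N$. Then*
$$\sum_{i=1}^N(p_i-p_i')(g_i-g_i')\ge\frac12(m_N-m_N')^2+\frac12\sum_{i=1}^N(p_i-p_i')^2.$$

*Proof.* The numbers $p_i$ and $m_i-g_i$ are nonnegative and their product is zero. The same is true of the primed numbers. Hence
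$$(p_i-p_i')\big((m_i-g_i)-(m_i'-g_i')\big)\le0.$$
With $\Delta_i=m_i-m_i'$, it follows that
$$(p_i-p_i')(g_i-g_i')\ge(\Delta_i-\Delta_{i-1})\Delta_i=\tfrac12(\Delta_i^2-\Delta_{i-1}^2)+\tfrac12(p_i-p_i')^2.$$
Now sum over $i$. □

**Lemma 2.3** ([13])**.** *Let $T$ be a nonexpansive mapping on a Hilbert space with a fixed point $z$. Let $x_0=u$ and $x_{n+1}=(u+(n+1)Tx_n)/(n+2)$. Then $\|x_n-Tx_n\|\le2\|u-z\|/(n+1)$.*

## 3. Main results

We begin with the algorithm for problem (1).

**Algorithm 3.1**

1. Put $x_0=v_0=u$, $L=1$ and $n=0$.
2. Compute $y_n=\dfrac{nx_n+5v_n}{n+5}$ and $\theta(y_n)$.
3. Compute
$$v=\frac{3u+(n+1)v_n}{n+4}-\frac{n+1}{5L}\,\theta(y_n).$$
If $\|v-v_n\|^2+\|\mathcal A(v-v_n)\|^2>L\|v-v_n\|^2$, double $L$ and repeat this step.
4. Put $v_{n+1}=v$ and $x_{n+1}=\dfrac{nx_n+5v_{n+1}}{n+5}$. Increase $n$ by one and return to step 2.

**Remark 3.1.** A doubling can occur only when $L<\Lambda$. Hence $L\le2\Lambda$ always, and there are at most $\lceil\log_2\Lambda\rceil$ doublings in the whole run. Each iteration uses one call and three products with $\mathcal A$ or $\mathcal A^*$. A doubling costs one further product and no call. No values of $\varphi$ or $\psi$ are needed.

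**Theorem 3.1.** *Let $U=\operatorname{prox}_{\lambda\varphi}$, $V=\operatorname{prox}_{\lambda\psi}$ and $\Gamma\ne\emptyset$. The sequences $\{v_n\}$ and $\{x_n\}$ of Algorithm 3.1 converge strongly to $z$. For every pair $d,\kappa\ge0$ satisfying (6) and every $n\ge1$,*
$$\|v_n-z\|^2\le4Dd+\frac{(12+7200\Lambda\kappa^2)D^2}{(n+2)^2}.\tag{7}$$

*Proof.* Let $L_0=1$, and let $L_{n+1}$ be the value of $L$ with which $v_{n+1}$ is accepted. Define
$$S_n=n(n+1)(n+2)(n+3)(n+4),\qquad B_n=25(n+1)(n+2)(n+3),$$
$$s_n=S_{n+1}-S_n=5(n+1)(n+2)(n+3)(n+4),\qquad b_n=B_{n+1}-B_n=75(n+2)(n+3).$$
Put $\tau_n=s_n/S_{n+1}=5/(n+5)$, so that $s_n\tau_n\le B_n$. Steps 3 and 4 say that
$$\frac{s_n}{L_{n+1}}\theta(y_n)=B_n(v_n-v_{n+1})+b_n(u-v_{n+1}),\qquad S_{n+1}x_{n+1}=S_nx_n+s_nv_{n+1}.\tag{8}$$

Since $x_{n+1}-y_n=\tau_n(v_{n+1}-v_n)$, inequality (5) and the test in step 3 give
$$f(x_{n+1})\le f(y_n)+\langle\theta(y_n),x_{n+1}-y_n\rangle+\frac{L_{n+1}\tau_n^2}2\|v_{n+1}-v_n\|^2.$$
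By convexity and $f(z)=0$, the first two terms on the right have sum at most
$$(1-\tau_n)f(x_n)+\tau_n\langle\theta(y_n),v_{n+1}-z\rangle.$$
Multiply by $S_{n+1}/L_{n+1}$, and use $f\ge0$ and $L_{n+1}\ge L_n$. We obtain
$$\frac{S_{n+1}f(x_{n+1})}{L_{n+1}}\le\frac{S_nf(x_n)}{L_n}+\frac{s_n}{L_{n+1}}\langle\theta(y_n),v_{n+1}-z\rangle+\frac{B_n}2\|v_{n+1}-v_n\|^2.$$
By (8), the middle term on the right equals
$$\frac{B_n}2\big(\|v_n-z\|^2-\|v_{n+1}-z\|^2-\|v_{n+1}-v_n\|^2\big)+b_n\big(\chi(v_{n+1})-\|v_{n+1}-z\|^2\big).$$
Therefore $E_n=S_nf(x_n)/L_n+\frac12B_n\|v_n-z\|^2$ satisfies
$$E_{n+1}\le E_n+b_n\Big(\chi(v_{n+1})-\frac12\|v_{n+1}-z\|^2\Big),\qquad E_0\le\frac12B_0D^2=75D^2.\tag{9}$$
The expression in parentheses is at most $D^2/2$. Hence $E_n\le B_nD^2/2$, which gives $\|v_n-z\|\le D$. By convexity, $\|x_n-z\|\le D$ as well, so (6) applies at every $x_n$.

Fix $n\ge1$ and put $R=(2\max_{k\le n}E_k)^{1/2}$. By (5), $S_kr(x_k)^2\le2\Lambda R^2$ for $k\le n$. Thus (6) yields
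$$X_k:=S_k\chi(x_k)\le DdS_k+\kappa DR\sqrt{2\Lambda S_k},\qquad0\le k\le n,\tag{10}$$
and both sides vanish for $k=0$.

Since $\chi$ is affine, (8) gives $s_k\chi(v_{k+1})=X_{k+1}-X_k$. The numbers $c_k=b_k/s_k=15/((k+1)(k+4))$ decrease. For $1\le m\le n$, the expression
$$\sum_{k<m}b_k\chi(v_{k+1})=\sum_{k<m}c_k(X_{k+1}-X_k)=c_{m-1}X_m+\sum_{k=1}^{m-1}(c_{k-1}-c_k)X_k$$
is therefore nondecreasing in each of $X_1,\dots,X_m$, and we may replace them by their bounds (10). Moreover,
$$\sum_{k<m}c_k\big(\sqrt{S_{k+1}}-\sqrt{S_k}\big)\le\sum_{k<m}\frac{b_k}{\sqrt{S_{k+1}}}\le\sum_{k<m}\frac{75}{\sqrt{k+1}}\le150\sqrt n.$$
Summing (9) and maximizing over $m$, we get
$$\frac{R^2}2\le75D^2+DdB_n+150\kappa DR\sqrt{2\Lambda n}\le75D^2+DdB_n+\frac{R^2}4+45000\Lambda\kappa^2D^2n.$$
Now (7) follows from $\|v_n-z\|^2\le R^2/B_n$ and $B_n\ge25n(n+2)^2$.

Finally, Lemma 2.1(i) and (7) give $\limsup_n\|v_n-z\|^2\le4Dd$ for every $d>0$. Hence $v_n\to z$. The averages $x_n=S_n^{-1}\sum_{k<n}s_kv_{k+1}$ have the same limit. □

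For general firmly nonexpansive mappings, we quantify the argument of [22].

**Theorem 3.2.** *Let $U,V$ be firmly nonexpansive and $\Gamma\ne\emptyset$. In Algorithm 1.1 take $\alpha_n=4/(n+4)$, $\beta_n=1/2$ and $\rho_n=2$. Then $x_n\to z$ strongly. For every pair $d,\kappa\ge0$ satisfying (6) and every $n\ge1$,*
$$\|x_n-z\|^2\le2Dd+\frac{8(1+\Lambda\kappa^2)D^2}{n+3}.\tag{11}$$

*Proof.* Put $\delta_n=\|x_n-z\|^2$. By (4), $\|w_n-z\|^2\le\delta_n-r(x_n)^2/\Lambda$, also when $\theta(x_n)=0$. Induction gives $\|x_n-z\|\le D$. By convexity of the squared norm and (6),
$$\begin{aligned}
\delta_{n+1}&\le\tfrac12\big[\alpha_n^2D^2+(1-\alpha_n)^2\delta_n+2\alpha_n(1-\alpha_n)\chi(x_n)\big]+\tfrac12\big[\delta_n-r(x_n)^2/\Lambda\big]\\
&\le(1-\tfrac12\alpha_n)\delta_n+\tfrac12\alpha_n^2D^2+\alpha_nDd+\alpha_n\kappa Dr(x_n)-r(x_n)^2/(2\Lambda)\\
&\le\frac{n+2}{n+4}\,\delta_n+\frac{4Dd}{n+4}+\frac{8(1+\Lambda\kappa^2)D^2}{(n+4)^2}.
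\end{aligned}$$
Estimate (11) holds for $n=1$. It follows for all $n$ because
$$\frac{n+2}{(n+4)(n+3)}+\frac1{(n+4)^2}\le\frac1{n+4}.$$
Strong convergence follows from Lemma 2.1(i). □

**Remark 3.2.** No choice of parameters improves the worst-case order $n^{-1/2}$ of Algorithm 1.1, even for two half-planes. Fix $n$, put $K=(12n)^{-1/2}$, $\mathcal A=I$ and $u=0$, and let $U,V$ project onto
$$\{(\xi,t)\in\mathbb R^2:\ t\ge1\pm K(K-\xi)\}.$$
Then $z=(K,1)$ and $\operatorname{dist}(x,\Gamma)\le\sqrt2\,r(x)$. The two normals make an acute angle, so $\|\theta\|\ge r$, and the coefficient of $\theta$ in each update has absolute value at most $2$. The first component of $\theta(\xi,t)$ has absolute value at most $2K^2|K-\xi|$. Hence the first coordinates of the iterates satisfy $|\xi_{k+1}|\le|\xi_k|+6K^3$ as long as $|\xi_k|\le K/2$. It follows that $|\xi_n|\le K/2$, and so $\|x_n-z\|\ge1/(7\sqrt n)$.

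We now turn to bounds that hold for every algorithm. As usual in such results, the difficult problem depends on the algorithm and on the number of calls.

**Theorem 3.3.** *Let $\mathcal H_1=\mathcal H_2=\ell^2$, $\mathcal A=I$ and $u=0$. Fix a modulus $\omega$, numbers $D>0$, $0<\varepsilon\le D/80$ and $0<\delta<1$, and an $n$-call algorithm with $n\ge1$. Consider the following properties of a pair $U,V$:*

*the set $\Gamma$ has nonempty interior, $\|z\|\le D$, inequality (3) holds on the whole space, and $\|\hat x-z\|>\varepsilon$ with probability at least $1-\delta$.*

(i) *If $n\le\Phi(80\varepsilon)$, some pair of metric projections onto closed convex sets has these properties.*

(ii) *If $n\le\Phi(80\varepsilon)^2$, some pair of firmly nonexpansive mappings has these properties.*

*Proof.* Put
$$N=2n,\qquad a=\frac{2\varepsilon}{\sqrt n},\qquad K=\frac{4Na}D=\frac{16\sqrt n\,\varepsilon}D,\qquad\eta=\frac a{100N}.$$
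Note that $Ka=32\varepsilon^2/D$. Let $e',e'',e_1,\dots,e_N$ be orthonormal. The vectors $e',e''$ are fixed now, and the others will be chosen in Step 5. For $x\in\ell^2$ write
$$s=\langle x,e'\rangle,\qquad t=\langle x,e''\rangle,\qquad\xi_i=\langle x,e_i\rangle\quad(1\le i\le N),\qquad\xi_0=a.$$

*Step 1: the two problems.* In case (i), put
$$Y=\{x:\ -\eta\le\xi_i\le\xi_{i-1}+2\eta\ \text{ for }1\le i\le N\},\qquad h_i(x)=(\xi_{i-1}-\xi_i-2\eta)_+.$$
Let $G_1$ be the sum of the $h_i$ with odd $i$, and $G_2$ the sum of those with even $i$. Both functions are convex. They are $\sqrt N$-Lipschitz, because each coordinate occurs at most once in each sum. Let $U,V$ be the projections onto $C_1,C_2$, where
$$C_j=\{x\in Y:\ t\ge D/2+KG_j(x)\}.$$

In case (ii), put $g_i(x)=s-\xi_i-2i\eta$, and form $m_i(x)$ and $p_i(x)$ as in Lemma 2.2. Define
$$Mx=\frac12\sum_{i=1}^Np_i(x)(e'-e_i),\qquad U=I-M.$$
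Since $\sum_ip_i=m_N$, Lemma 2.2 gives
$$\begin{aligned}
\langle Mx-My,x-y\rangle&=\frac12\sum_i(p_i(x)-p_i(y))(g_i(x)-g_i(y))\\
&\ge\frac14(m_N(x)-m_N(y))^2+\frac14\sum_i(p_i(x)-p_i(y))^2=\|Mx-My\|^2.
\end{aligned}$$
So $M$ and $U$ are firmly nonexpansive. Also $\|Mx\|\ge m_N(x)/2$, and $Ux=x$ exactly when all $g_i(x)\le0$. Let $V$ be the projection onto
$$Q=\{x:\ \xi_i\ge-\eta\ \text{ for }1\le i\le N,\quad t\ge D/2+K(a-s)_+\}.$$

In both cases, a large multiple of $e''$ satisfies all the defining inequalities of $\Gamma$ strictly. Hence $\Gamma$ has nonempty interior.

*Step 2: the error bound.* Put $\nu=n$ in case (i) and $\nu=\sqrt n$ in case (ii). Fix $x$, and write $r=r(x)$ and $\varrho=\operatorname{dist}(x,\Gamma)$. We claim that
$$\varrho\le4r+\min\Big\{\frac{64\varepsilon^2}D,\ \frac{40\nu\varepsilon}D\,r\Big\}.\tag{12}$$

In case (i), the function $D/2+KG_2-t$ is $(1+K\sqrt N)$-Lipschitz and is nonpositive at $Vx$. Let $\Delta$ be the positive part of its value at $Ux$. Since $\|Ux-Vx\|\le\sqrt2\,r$,
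$$\Delta\le\sqrt2(1+K\sqrt N)\,r=\sqrt2\,r+\frac{32n\varepsilon}D\,r.$$
On $Y$ we have $h_i\le\xi_{i-1}-\xi_i+2\eta$, and hence $G_1+G_2\le a+(2N+1)\eta\le2a$. Since $Ux\in Y$ and $t\ge D/2$ at $Ux$, we also get $\Delta\le2Ka=64\varepsilon^2/D$. The point $Ux+\Delta e''$ lies in $\Gamma$, so $\varrho\le r+\Delta$. This proves (12).

In case (ii), put $m=m_N(Vx)$. The function $m_N$ is $\sqrt2$-Lipschitz, so
$$m\le2\|x-Ux\|+\sqrt2\,\|x-Vx\|\le\sqrt6\,r.$$
All the $g_i$ are nonpositive at $Vx-me'$. If $m>0$, the $s$-coordinate of this point equals $\min_i(\xi_i+2i\eta)$, which is positive because $Vx\in Q$. Passing from $Vx$ to $Vx-me'$ therefore increases $(a-s)_+$ by at most $\min\{a,m\}$. Thus
$$Vx-me'+K\min\{a,m\}\,e''\in\Gamma,$$
and $\varrho\le(1+\sqrt6)r+\min\{Ka,\sqrt6Kr\}$. This again proves (12).

We deduce (3). If $\varrho\le8r$, then $\omega(\varrho)\le\varrho/8\le r$. Otherwise put $\bar\varepsilon=80\varepsilon$. By (12), the minimum there exceeds $\varrho/2$, so $\varrho\le\bar\varepsilon^2/D$ and $\varrho\le\nu\bar\varepsilon r/D$. Hence
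$$\omega(\varrho)\le\varrho\,\frac{\omega(\bar\varepsilon^2/D)}{\bar\varepsilon^2/D}\le\frac{\nu}{\Phi(\bar\varepsilon)}\,r\le r.$$

*Step 3: the nearest solution.* Put $z^\circ=a\sum_ie_i+\frac D2e''$ in case (i), and add $ae'$ to this vector in case (ii). In both cases $z^\circ\in\Gamma$, so
$$\|z\|^2\le\|z^\circ\|^2\le(N+1)a^2+D^2/4\le12\varepsilon^2+D^2/4\le D^2.$$
Let $x\in\Gamma$ and $\zeta=(t-D/2)/K\ge0$. In case (i),
$$a-\xi_i\le G_1(x)+G_2(x)+2i\eta\le2\zeta+2i\eta.$$
In case (ii), $a-s\le\zeta$ and $a-\xi_i\le\zeta+2i\eta$. In both cases it follows that
$$\langle z^\circ,x-z^\circ\rangle\ge\Big(\frac{DK}2-2Na\Big)\zeta-aN(N+1)\eta=-aN(N+1)\eta.$$
Take $x=z$. Since $z=\operatorname{proj}_\Gamma(0)$, we have $\langle z,z-z^\circ\rangle\le0$. Therefore
$$\|z-z^\circ\|^2\le aN(N+1)\eta=\frac{(N+1)a^2}{100}\le\frac{\varepsilon^2}4.\tag{13}$$

*Step 4: a call reveals at most one new vector.* For $1\le k\le n$, define $U_k,V_k$ as in Step 1, with the same $a,K,\eta$ but using only the indices $i\le k$. These mappings are continuous and do not depend on $e_{k+1},\dots,e_N$. We claim that
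$$|\xi_j|\le\eta\ \text{ for all }j\ge k\quad\Longrightarrow\quad Ux=U_kx\ \text{ and }\ Vx=V_kx.\tag{14}$$

In case (ii), for $j>k$,
$$g_j(x)\le s+\eta-2j\eta\le s-\eta-2k\eta\le g_k(x).$$
So $p_j(x)=0$ for $j>k$, and $Ux=U_kx$. The mapping $V_k$ projects onto a set containing $Q$ and leaves $\xi_{k+1},\dots,\xi_N$ unchanged. Hence $V_kx\in Q$, which gives $V_kx=Vx$.

In case (i), let $C$ be either $C_1$ or $C_2$, let $C'\supset C$ be its truncated version, and let $c=\operatorname{proj}_{C'}x$. It suffices to show that $c\in C$. The coordinates of $c$ with indices above $k$ are those of $x$, so they lie in $[-\eta,\eta]$. Its $k$-th coordinate is at least $-\eta$. Thus $c\in Y$, and $h_j(c)=0$ for $j\ge k+2$.

If $h_{k+1}$ does not occur in the definition of $C$, we are done. If it does, then $h_k$ does not, and $\xi_k$ enters the definition of $C'$ only through $-\eta\le\xi_k\le\xi_{k-1}+2\eta$. On $C'$ we have $\xi_{k-1}\ge-\eta$, so every value in $[-\eta,\eta]$ satisfies this constraint. By minimality of the distance, $c$ has the same $k$-th coordinate as $x$. Then $h_{k+1}(c)=0$, and $c\in C$. This proves (14).

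*Step 5: choice of the vectors.* Fix an infinite orthonormal sequence $\{f_i\}$ orthogonal to $e'$ and $e''$. Consider the simulated run of the algorithm in which the $k$-th call is answered by $U_k,V_k$. We choose $e_1,\dots,e_N$ successively, and independently of the seed.

Suppose that $e_1,\dots,e_{k-1}$ have been chosen. If $k\le n$, they determine the first $k$ simulated queries as functions of the seed. If $k>n$, they determine all the queries and the output. This is a finite family of random vectors, and $\langle q,f_i\rangle\to0$ for every $q\in\ell^2$. We can therefore take for $e_k$ an unused $f_i$ such that, with probability at least $1-\delta/N$, every vector $q$ of the family satisfies $|\langle q,e_k\rangle|\le\eta$.

With probability at least $1-\delta$, all these $N$ events occur. Then both vectors of the $k$-th query satisfy the hypothesis of (14), for every $k\le n$. By induction, the simulated run coincides with the true run on $U,V$. Moreover, $|\langle\hat x,e_j\rangle|\le\eta$ for $n<j\le2n$. By (13),
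$$\|\hat x-z\|\ge\|\hat x-z^\circ\|-\frac\varepsilon2\ge\sqrt n\,(a-\eta)-\frac\varepsilon2>\varepsilon.\qquad\square$$

We can now combine the bounds. Fix $\sigma\ge1$, $D>0$ and a modulus $\omega$. Consider all problems (2) with $\mathcal H_1=\mathcal H_2=\ell^2$ such that
$$\|\mathcal A\|\le\sigma,\qquad\|u-z\|\le D,\qquad\text{(3) holds for }\|x-z\|\le D.$$
Let $N_{\rm prox}(\varepsilon)$ be the least $n$ for which some $n$-call algorithm achieves $\|\hat x-z\|\le\varepsilon$ with probability at least $1/2$ on every such problem in which $U,V$ are proximity operators. Define $N_{\rm proj}(\varepsilon)$ and $N_{\rm firm}(\varepsilon)$ in the same way for metric projections and for firmly nonexpansive mappings.

**Theorem 3.4.** *For every modulus $\omega$, every $\sigma\ge1$ and every $0<\varepsilon\le D/125$,*
$$\sigma\Phi(125\varepsilon)\le N_{\rm proj}(\varepsilon)\le N_{\rm prox}(\varepsilon)\le\sigma\Phi(\varepsilon/125),$$
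$$\sigma^2\Phi(125\varepsilon)^2\le N_{\rm firm}(\varepsilon)\le\sigma^2\Phi(\varepsilon/125)^2.$$
*The upper bounds are attained by Algorithm 3.1 and by Algorithm 1.1 with the parameters of Theorem 3.2, respectively.*

*Proof.* Put $\varepsilon_0=\varepsilon/125$, $d=\varepsilon_0^2/D$ and $\kappa=d/\omega(d)\ge8$. Then (6) holds by Lemma 2.1(ii). Also $\kappa D=\varepsilon_0\Phi(\varepsilon_0)$ and $\Lambda\le2\sigma^2$. After $n=\lfloor\sigma\Phi(\varepsilon_0)\rfloor$ calls, (7) gives
$$\|v_n-z\|^2\le(4+14401)\varepsilon_0^2\le\varepsilon^2.$$
After $n=\lfloor\sigma^2\Phi(\varepsilon_0)^2\rfloor$ calls, (11) gives $\|x_{n+1}-z\|^2\le(2+17)\varepsilon_0^2\le\varepsilon^2$.

For the lower bounds put $c=\sigma/\sqrt2$. Since $\varepsilon\Phi(\varepsilon)$ is nonincreasing and at least $8D$,
$$8\le\sigma\Phi(125\varepsilon)\le\tfrac{80}{125}\,\sigma\Phi(80\varepsilon)\le c\,\Phi(80\varepsilon).$$
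Let $n$ be the integer part of the asserted lower bound, and let $\delta=1/4$. If $c\le1$, Theorem 3.3 shows directly that $n$ calls do not suffice.

If $c>1$, identify $\mathcal H_2$ with $\ell^2\times\ell^2$. To a pair $U_0,V_0$ on $\ell^2$ associate the problem
$$\mathcal Ax=c(x,x),\qquad U=I,\qquad V(w_1,w_2)=c\big(U_0(w_1/c),V_0(w_2/c)\big).$$
Here $\|\mathcal A\|=\sigma$, the solution set is unchanged, and $r$ is multiplied by $c$. Projections give projections, and firmly nonexpansive mappings give firmly nonexpansive mappings. One call to $U,V$ is simulated by one call to $U_0,V_0$. It remains to apply Theorem 3.3 with the modulus $\omega/c$. □

In particular, let $\omega(t)=\mu t\min\{1,t/D\}^{p-1}$ with $p\ge1$ and $0<\mu\le1/8$. Up to factors depending only on $p$,
$$N_{\rm proj}(\varepsilon)\asymp N_{\rm prox}(\varepsilon)\asymp\frac\sigma\mu\Big(\frac D\varepsilon\Big)^{2p-1},\qquad N_{\rm firm}(\varepsilon)\asymp\frac{\sigma^2}{\mu^2}\Big(\frac D\varepsilon\Big)^{4p-2}.$$
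So the order $n^{-1/(4p-2)}$ recalled in the Introduction is optimal for firmly nonexpansive mappings, while the optimal order for projections and proximity operators is $n^{-1/(2p-1)}$.

We close with three applications. The first shows that even a large known ball of solutions does not permit a uniform linear rate.

**Corollary 3.1.** *Let $\mathcal H_1=\mathcal H_2=\ell^2$, $\mathcal A=I$ and $u=0$. Fix a ball of radius $D/5$ whose centre has norm $D$. For every $n\ge1$, $0<\delta<1$ and $n$-call algorithm, there are projections $U,V$ onto closed convex sets containing this ball such that $\|\hat x-z\|>D/(32n)$ with probability at least $1-\delta$.*

*Proof.* Let the centre be $De''$. Use construction (i) of Theorem 3.3 with $\varepsilon=D/(32n)$ and with $Y$ replaced by the whole space. Steps 3–5 remain valid. They need only $\varepsilon\le D/4$, and in the last case of Step 4 the coordinate $\xi_k$ is now unconstrained. Since $K\sqrt N\le1$, the function $D/2+K\max\{G_1,G_2\}-t$ is $2$-Lipschitz. Its value at $De''$ is at most $-D/2+Ka\le-15D/32$. It is therefore negative on the ball. □

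**Corollary 3.2.** *Let $0<\mu\le1/64$. Consider nonexpansive mappings $T$ on $\ell^2$ and points $u$ such that $\operatorname{dist}(u,\operatorname{Fix}T)\le D$ and $\|x-Tx\|\ge\mu\operatorname{dist}(x,\operatorname{Fix}T)$ for all $x$. Let $z$ be the fixed point nearest to $u$. The Halpern iteration of Lemma 2.3 satisfies*
$$\|x_n-z\|\le\frac{2D}{\sqrt{\mu(n+1)}}.$$
*For $n\ge1/\mu$ and $0<\delta<1$, every algorithm using $n$ values of $T$ has, on some such problem, error greater than $D/(80\sqrt{\mu n})$ with probability at least $1-\delta$.*

*Proof.* Square the identity $(n+1)(Tx_n-z)=(n+2)(x_{n+1}-z)-(u-z)$. Nonexpansiveness gives
$$(n+2)^2\|x_{n+1}-z\|^2\le(n+1)^2\|x_n-z\|^2+2(n+2)\chi(x_{n+1}).$$
By Lemma 2.3, $\chi(x_{n+1})\le D\operatorname{dist}(x_{n+1},\operatorname{Fix}T)\le2D^2/(\mu(n+2))$. Summation yields $(n+1)^2\|x_n-z\|^2\le D^2+4nD^2/\mu$, which implies the upper bound.

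For the lower bound, apply Theorem 3.3(ii) with $\omega(t)=\sqrt\mu\,t$ and $\varepsilon=D/(80\sqrt{\mu n})$. The mapping $T=U+V-I=I-\theta$ is evaluated by one call. It is nonexpansive, being the average of $2U-I$ and $2V-I$. By (3) and (4),
$$\|x-Tx\|\operatorname{dist}(x,\Gamma)\ge r(x)^2\ge\mu\operatorname{dist}(x,\Gamma)^2.$$
Hence $\operatorname{Fix}T=\Gamma$, and $T$ satisfies the required error bound. □

**Corollary 3.3.** *Let $0<\mu\le L/128$. Consider convex functions $F$ on $\ell^2$ with $L$-Lipschitz gradient and points $u$ such that $\operatorname{dist}(u,\arg\min F)\le D$ and $F-\min F\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min F)^2$. Given $L$, the minimizer nearest to $u$ can be found with $n$ gradients up to an error of $85\sqrt{L/\mu}\,D/n$. For $n\ge\sqrt{L/\mu}$ and $0<\delta<1$, every algorithm evaluating $F$ and $\nabla F$ at $n$ points has, on some such problem, error greater than $\sqrt{L/\mu}\,D/(114n)$ with probability at least $1-\delta$.*

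*Proof.* Run Algorithm 3.1 with $\theta=\nabla F/L$ and $\mathcal A=0$, so that no doubling occurs. Put $f=(F-\min F)/L$ and $r=\sqrt{2f}$. The proof of (7) uses only convexity of $f$, the equalities $\nabla f=\theta$ and $f(z)=0$, and inequalities (5) and (6). These hold with $d=0$ and $\kappa=\sqrt{L/\mu}$, which gives the upper bound.

For the lower bound, apply Theorem 3.3(i) with $\omega(t)=\sqrt{2\mu/L}\,t$ and $\varepsilon=\sqrt{L/(2\mu)}\,D/(80n)$, and take
$$F=\frac L4\big(\operatorname{dist}(\cdot,C_1)^2+\operatorname{dist}(\cdot,C_2)^2\big)=\frac L4\,r^2.$$
This function is convex, its gradient $\frac L2\theta$ is $L$-Lipschitz, and (3) gives the required growth. One call provides both its value and its gradient. □
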